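# TVERBERG PARTITIONS FOR DOMINATING SETS WITH A CHARACTERIZATION OF INNER PRODUCT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a location problem with Euclidean distances, the smallest dominating set is the convex hull of the demand points. Tverberg's theorem then says that any $(r-1)(n+1)+1$ demand points in dimension $n$ can be split into $r$ groups with a common weakly efficient location. We ask for which norms this remains true.

If $r$ is a prime power, it holds for every norm. If $r$ is not a prime power, we show that it holds in all finite-dimensional subspaces of an infinite-dimensional real normed space if and only if the norm comes from an inner product. No smoothness or strict convexity is assumed. For such $r$ and $1<p<\infty$, $p\ne2$, the statement fails in $\ell_p^n$ itself for all sufficiently large $n$.

**Keywords:** Dominating set, Efficient point, Location, Tverberg's theorem, Inner product space.

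## 1 Introduction

Let $Y$ be a real normed space of finite dimension $n$, and let $(a_i)_{i\in I}$ be a finite family of demand points in $Y$. A group $J\subset I$ of users which has to locate a facility faces a problem of the form

$$\min_{y\in Y}\ \Phi\big((\|y-a_i\|)_{i\in J}\big),$$

with $\Phi$ nondecreasing. Whatever $\Phi$ is, the search can be confined to the set $E_J$ of weakly efficient points. These are the locations from which no move brings the facility strictly closer to every user of the group.

For the Euclidean norm, $E_J$ is the convex hull of the demand points of the group [1]. In the plane the convex hull is dominating for every norm [2], but from dimension three on this property characterizes inner product spaces (see [3]). In general $E_J$ is a curved substitute for the convex hull, and one would like to know how much of the combinatorics of convex hulls it retains.

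Carrizosa and Frenk [4] showed that the Helly-type part is retained, even for general convex functions. A convex dominating set for a finite family can be assembled from dominating sets of its subfamilies with $n$ members. This paper deals with the other basic result of combinatorial convexity, Tverberg's theorem [5]. Can any $(r-1)(n+1)+1$ users be split into $r$ groups so that one location is weakly efficient for every group? Equivalently, can $r$ disjoint groups be weighted so as to have a common Weber point?

For prime powers $r$ a positive answer follows at once from the topological Tverberg theorem [6, 7, 8]. For other $r$ that theorem is false for general continuous maps, by work of Özaydin [7], Mabillard and Wagner [9], and Blagojević, Frick and Ziegler [10]; see [11] for stronger counterexamples. Those maps are produced by topological surgery, and they say nothing about maps which come from convex minimization. Sarkar, Xue and Soberón [12] point out a similar gap for the maps in their quantitative theorems. For the residuals of linear regression, the other application in [4], Schnider and Soberón [13] obtain partitions for every $r$.

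Our main result, Theorem 2.2, shows that the obstruction is present in every infinite-dimensional space which is not an inner product space. Once the norm is given, we are free to choose only a finite-dimensional subspace and the demand points in it, and this turns out to be enough. Thus Tverberg's theorem for six groups characterizes inner product spaces among infinite-dimensional normed spaces, whereas the theorems for five or seven groups hold for all norms. For $\ell_p$ distances with $1<p<\infty$, $p\neq 2$, no subspace is needed (Theorem 2.3).

The arithmetic enters through Özaydin's theorem alone. Our linear configuration combines two known devices: color classes with equal coefficients, as in [14], and the addition of $r-1$ points per extra dimension, as in [15]. Its use is in the spirit of the constraint method [16]. Lemma 6.1 is related to the finger moves of [9], although we do not use the results of that paper.

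Throughout, $r\ge2$ and $[r]=\{1,\dots,r\}$. Unit vectors are denoted by $e_i$, Euclidean norms by $|\cdot|$, and subdifferentials by $\partial$. Families of points may contain repetitions.

## 2 Dominance and partitions

**DEFINITION 2.1** *A set $K\subset Y$ is $J$-dominating if for every $y\in Y$ some $y'\in K$ satisfies $\|y'-a_i\|\le\|y-a_i\|$ for all $i\in J$. A point $y$ belongs to $E_J$ if no $y'\in Y$ satisfies $\|y'-a_i\|<\|y-a_i\|$ for all $i\in J$.*

We recall some standard facts. The set $E_J$ is compact, is $J$-dominating, and increases with $J$. Its points lie within twice the diameter of the group from each demand point of the group. If the norm is strictly convex, $E_J$ is the smallest $J$-dominating set. Finally, for any fixed $p\ge1$, separation of convex sets gives

$$y\in E_J\iff y\text{ minimizes }\sum_{i\in J}\mu_i\|\cdot-a_i\|^p\text{ for some probability vector }\mu. \tag{1}$$

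**DEFINITION 2.2** *An $n$-dimensional normed space has property $T_r$ if every family of $(r-1)(n+1)+1$ points in it has a partition into nonempty groups $J_1,\dots,J_r$ with $E_{J_1}\cap\dots\cap E_{J_r}\ne\emptyset$.*

For a strictly convex norm this means that, for some partition, all choices of dominating sets for the $r$ groups have a common point.

**LEMMA 2.1** *If a sequence of norms on $\mathbb R^n$ with property $T_r$ converges pointwise to a norm, then the limit has property $T_r$.*

PROOF. The convergence is locally uniform. Fix the demand points. Along a subsequence the partitions coincide and the common weakly efficient points converge. A strict improvement on the limit point for some group would also be a strict improvement far out in the subsequence. □

**THEOREM 2.1** *If $r$ is a prime power, every finite-dimensional normed space has property $T_r$.*

PROOF. By Lemma 2.1 we may assume that the norm is strictly convex. Then $\sum\mu_i\|\cdot-a_i\|^2$ has a unique minimizer, which depends continuously on $\mu$ in the simplex of dimension $(r-1)(n+1)$. By the topological Tverberg theorem [6, 7, 8], this map takes the same value at $r$ points with pairwise disjoint supports. Extend the supports to a partition and apply (1). □

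We can now state the main results.

**THEOREM 2.2** *Suppose that $r$ is not a prime power, and let $X$ be an infinite-dimensional real normed space. Then every finite-dimensional subspace of $X$ has property $T_r$ if and only if the norm of $X$ comes from an inner product.*

**THEOREM 2.3** *Suppose that $r$ is not a prime power, $1<p<\infty$ and $p\ne2$. Then there is $n_0=n_0(r,p)$ such that $\ell_p^n$ fails property $T_r$ for all $n\ge n_0$.*

Theorem 2.3 is proved in Section 4. We reduce Theorem 2.2 to two model spaces by means of the theorems of Dvoretzky and Milman, both in [17]. The first gives Euclidean subspaces of $X$ of any finite dimension, with distortion at most 2. The second says that, for given $k$ and $\varepsilon$, a 1-Lipschitz function on a Euclidean sphere of sufficiently high dimension varies by at most $\varepsilon$ on the sphere of some $k$-dimensional subspace.

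**LEMMA 2.2** *Let $X$ be infinite-dimensional, let all its finite-dimensional subspaces have property $T_r$, and let $F$ be one of them. There is a function $N$ with $N(f,0)=\|f\|$ and $N(0,1)=1$ such that, for each $k$, the map $(f,b)\mapsto N(f,|b|)$ is a norm on $F\times\mathbb R^k$ for which all subspaces have property $T_r$.*

PROOF. Apply Milman's theorem successively to the functions $b\mapsto\|f+b\|$ on a Dvoretzky subspace, with $f$ running through a finite net. For every $m$ we get an $m$-dimensional subspace $H_m\subset X$ with a Euclidean norm such that $|b|\le\|b\|\le2|b|$. Moreover, for all $f\in F$ with $\|f\|\le m$, the function $\|f+b\|$ varies by at most $1/m$ on $\{b\in H_m:|b|=1\}$.

Choose $b_m\in H_m$ with $|b_m|=1$. Along a subsequence, the seminorms $\|f+\rho b_m\|$ on $F\times\mathbb R$ converge to a seminorm $N(f,\rho)$. For Euclidean isometries $\iota_m:\mathbb R^k\to H_m$ we then have $\|f+\iota_mb\|\to N(f,|b|)$. The limit is even in $b$, so it is at least $\|f\|$. It is also at least $|b|-\|f\|$, and hence it is a norm. Now apply Lemma 2.1 to its subspaces, and rescale $b$. □

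PROOF OF THEOREM 2.2. For inner products the assertion is Tverberg's theorem. Otherwise the parallelogram law fails, so $X$ has a non-Euclidean two-dimensional subspace $F$. Suppose that all finite-dimensional subspaces of $X$ have property $T_r$, and take $N$ from Lemma 2.2.

If $N(f,\rho)^2=\|f\|^2+\rho^2$ identically, we contradict Proposition 6.1 below. If not, there is a unit vector $f$ for which $(t,\rho)\mapsto N(tf,\rho)$ differs from $(t^2+\rho^2)^{1/2}$. This norm is even in each variable, and we contradict Proposition 5.1. □

The theorem also has a finite-dimensional form.

**COROLLARY 2.1** *Suppose that $r$ is not a prime power, and let $k\ge2$ and $\delta>0$. There is $n_1=n_1(r,k,\delta)$ with the following property. If a normed space has dimension at least $n_1$ and all its finite-dimensional subspaces have property $T_r$, then all its $k$-dimensional subspaces are within Banach–Mazur distance $1+\delta$ of $\ell_2^k$.*

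PROOF. An ultraproduct of counterexamples of growing dimension is infinite-dimensional and is not an inner product space. By Lemma 2.1, all its finite-dimensional subspaces have property $T_r$. This contradicts Theorem 2.2. □

## 3 A linear configuration

From now on $r$ is not a prime power, so $r\ge6$. Let $I_0=[r]\times[r]$, and call $c(i)=c$ the color of $i=(c,k)$.

Let $Z$ be the set of tuples $z=(\lambda^1,\dots,\lambda^r)$ of probability vectors on $I_0$ with pairwise disjoint supports, such that the mass $x_c$ of color $c$ under $\lambda^j$ does not depend on $j$. Equivalently,

$$\lambda^j=\sum_{c=1}^r x_c\,e_{(c,\pi_c(j))},$$

where $x$ is a probability vector and $\pi_1,\dots,\pi_r$ are permutations of $[r]$. Thus $Z$ is the join of $r$ copies of the symmetric group $S_r$. It is a simplicial complex of dimension $r-1$, on which $S_r$ acts freely by permuting the tuple. Put $P=Z/S_r$. We identify functions on $P$ with invariant functions on $Z$.

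For $\ell\in\mathbb R^{I_0}$ define

$$M_\ell(z)=\max_j\langle\ell,\lambda^j\rangle,\qquad w^j_\ell(z)=M_\ell(z)-\langle\ell,\lambda^j\rangle\ \ge 0 .$$

In particular,

$$w^j_{-e_i}=\lambda^j_i,\qquad w^j_{e_i}=x_{c(i)}-\lambda_i^j,\qquad \sum_{i\in I_0}\big(w^j_{e_i}+w^j_{-e_i}\big)=r. \tag{2}$$

Given a finite family $(\ell_g)_{g\in G}$ in $\mathbb R^{I_0}$, we form $r^2+(r-1)|G|$ vectors in $\mathbb R^r\times\mathbb R^G$. They are the *main* vectors

$$v_i=\big(e_{c(i)},(\ell_g(i))_{g\in G}\big),\qquad i\in I_0,$$

and $r-1$ copies of each *auxiliary* vector $v_g=(0,e_g)$, $g\in G$.

**LEMMA 3.1** *Suppose that $r$ disjoint groups of these vectors have nonnegative combinations equal to the same nonzero vector $(x,\eta)$. After a common positive rescaling, the coefficients of the main vectors form a point $z\in Z$. Moreover $\eta_g=M_{\ell_g}(z)$, and the copies of $v_g$ in group $j$ have total coefficient $w^j_{\ell_g}(z)$.*

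PROOF. Let $\lambda^j$ be the main coefficients of group $j$. Its total coefficient on $v_g$ is $\eta_g-\langle\ell_g,\lambda^j\rangle\ge0$. Some group contains no copy of $v_g$, so $\eta_g=\max_j\langle\ell_g,\lambda^j\rangle$. Hence $x\ne0$, and we rescale so that $\sum x_c=1$. □

The next lemma shows that these maxima can reproduce any continuous function of the unordered tuple.

**LEMMA 3.2** *Let $\zeta:P\to\mathbb R^d$ be continuous, let $p_i\in\mathbb R^d$ for $i\in I_0$, and let $\varepsilon>0$. There are finitely many $\ell_\alpha\in\mathbb R^{I_0}$ and unit vectors $u_\alpha\in\mathbb R^d$ such that*

$$\sum_\alpha\ell_\alpha(i)u_\alpha=p_i\quad(i\in I_0),\qquad \sup_P\Big|\sum_\alpha M_{\ell_\alpha}u_\alpha-\zeta\Big|<\varepsilon .$$

PROOF. We may take $d=1$. It is enough to show that the pairs $(M_\ell,\ell)$ span a dense subspace of $C(P)\times\mathbb R^{I_0}$. The equalities can then be made exact by adding one small $\ell$, and positive scalars can be absorbed into the $\ell_\alpha$.

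Suppose that a signed measure $\mu$ on $P$ and a vector $v$ satisfy $\int M_\ell\,d\mu+\langle v,\ell\rangle=0$ for all $\ell$. Fix a color $c$. On $P_c=\{x_c>0\}$, order each tuple so that $\lambda^j$ charges $(c,j)$. Taking the right derivative in the direction $e_{(c,1)}$ gives

$$\int_{P_c}x_c\,\mathbf 1\big[\langle\ell,\lambda^1\rangle\ge\langle\ell,\lambda^j\rangle\text{ for all }j\big]\,d\mu=-v_{(c,1)} .$$

Fix the entries of $\ell$ of the other colors, and let $y_j$ be their contribution to $\langle\ell,\lambda^j\rangle/x_c$. Now vary the entries of color $c$. The identity says that the image of $x_c\mu$ under $(y_j-y_1)_{j\ge2}$ has a constant distribution function. Hence this image is zero and $v_{(c,1)}=0$. By symmetry $v=0$.

Choose distinct numbers $\theta_1,\dots,\theta_r$ with sum zero. Let $\Theta(z)$ be the vector $x_c^{-1}\sum_j\theta_j\lambda^j$, restricted to the colors other than $c$. Then $\langle\ell,\Theta\rangle=\sum_j\theta_j(y_j-y_1)$. So the image of $x_c\mu$ under $\Theta$ has zero Fourier transform, and therefore vanishes.

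The block of color $c'$ in $\Theta(z)$ is $x_{c'}/x_c$ times a permutation of $\theta$. It determines this ratio and, if the ratio is nonzero, the permutation. Thus $\Theta$ is continuous and injective on $P_c$, and $\mu$ vanishes on $P_c$. These sets cover $P$. □

We use Özaydin's theorem [7] in the following form (see also [11, Remark 7]). *If $r$ is not a prime power, every finite complex of dimension $r-1$ with a free simplicial action of $S_r$ has a continuous equivariant map to $\mathbb R^r$ which avoids the constant vectors.*

**LEMMA 3.3** *For every $\delta>0$ there are continuous functions $\chi_i:P\to[0,1]$, $i\in I_0$, such that each $z\in Z$ has indices $j^-$ and $j^+$ with the following properties.*

*(i) $\chi_i(z)=0$ unless $\lambda_i^j>0$ for some $j\ne j^-$.*

*(ii) $\chi_i(z)=1$ whenever $\lambda_i^{j^+}\ge\delta$.*

PROOF. Normalize Özaydin's map $T:Z\to\mathbb R^r$ so that $\min_jT_j=0$ and $\max_jT_j=1$. Put $\chi_i=\sum_j\min(1,\lambda_i^j/\delta)\,T_j$, and let $j^-$ and $j^+$ attain the minimum and the maximum. □

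## 4 A counterexample for $\ell_p$ distances

This case is the simplest, because the optimality conditions separate. Put $\varphi(t)=|t|^{p-1}\operatorname{sign}t$. By (1), a point $y$ is weakly efficient for a group if and only if some probability vector $\mu$ satisfies $\sum_i\mu_i\varphi(y_h-a_{ih})=0$ for every coordinate $h$.

PROOF OF THEOREM 2.3. We use $r-1$ *color coordinates* and further coordinates $1,\dots,m+1$, so that $n=r+m$.

The main point $i\in I_0$ has color coordinates $(\mathbf 1[c(i)=c])_{c<r}$ and further coordinates $a_{ih}\in\{0,1\}$. For each $g\le m$ we add $r-1$ copies of a far point. Its color coordinates are zero, and its coordinate $h$ is $L\varphi^{-1}(C_{gh})$. Here $C_{gg}=1$, and $C_{gh}=0$ for $h<g$. The numbers $a_{ih}$ and $C_{gh}$ are specified below. There are $r^2+(r-1)m=(r-1)(n+1)+1$ points.

*Step 1: the limit equations.* Suppose that, for a sequence $L\to\infty$, some partition has a common weakly efficient point. Denote its further coordinates by $t_h$; they are $O(L)$. We show by induction on $h$ that $t_h=O(1)$, and that in each group the far points of index $h$ have weight $O(L^{1-p})$.

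Far points of smaller index contribute $O(1)$ to equation $h$, and their weight tends to zero. Some group has no far point of index $h$. Its remaining points have coordinate $h$ in $\{0,1\}$, so $t_h$ is bounded. Equation $h$ for the other groups then gives the bound on the weights.

Pass to a subsequence. The main weights converge to probability vectors $\lambda^j$ with disjoint supports, and the equations for the color coordinates show that $z=(\lambda^j)\in Z$. Let $w_g^j$ be the limit of $L^{p-1}$ times the weight of the far points of index $g$ in group $j$. Then

$$w_h^j=\sum_i\lambda_i^j\varphi(t_h-a_{ih})-\sum_{g<h}C_{gh}w_g^j, \tag{3}$$

where $\min_jw_h^j=0$ for $h\le m$, and $w_{m+1}^j=0$ for all $j$. For $h\le m$ the condition on the minimum determines $t_h$ from $z$ and the preceding weights, by strict monotonicity of $\varphi$.

*Step 2: the choice of data.* The coordinates $1,\dots,m$ come in three consecutive blocks. Entries which are not mentioned are zero.

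The first block has one coordinate for each $i\in I_0$. In it, all main points except $i$ have value 1. By (3), $t_h=1$ and $w_h^j=\lambda_i^j$.

The second block has one coordinate for each member $\ell$ of a finite family in $\mathbb R^{I_0}$. Its coefficients $C_{gh}$ from the first block are the numbers $\ell(i)$. By (3), $w_h^j=w_\ell^j(z)$.

The third block again has one coordinate for each $i\in I_0$. In it, only the main point $i$ has value 1. By Lemma 3.2, with all $p_i=0$, we can choose the second block and the coefficients from it so that $\sum_gC_{gh}w_g^j=B_i(z)$. Here $B_i$ is independent of $j$, and is uniformly as close as we wish to any prescribed continuous function on $P$.

Write $t_i$ for this coordinate of the facility, and put $\theta(t)=\varphi(t)-\varphi(t-1)>0$. Then (3) gives

$$(1-x_{c(i)})\varphi(t_i)+x_{c(i)}\varphi(t_i-1)=B_i(z),\qquad w_h^j=(x_{c(i)}-\lambda_i^j)\,\theta(t_i).$$

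We can therefore choose $B_i$ so that $t_i$ is uniformly close to $2+\chi_i(z)$, where $\chi_i$ comes from Lemma 3.3 with $\delta=1/(2r)$.

*Step 3: the contradiction.* In the last coordinate take $C_{g,m+1}=1$ for all $g$ in the third block. Equation (3) then says that $\sum_i\lambda_i^j\theta(t_i)$ does not depend on $j$. Since $p\ne2$, the function $\theta$ is strictly monotone on $[2,3]$. For $j^-$ the sum is close to $\theta(2)$. For $j^+$ it is close to an average of values of $\theta$ on $[2,3]$ in which $\theta(3)$ has weight at least $1/2$. This is impossible.

Hence property $T_r$ fails for large $L$. Adding arbitrary coordinates to the second block gives every larger $n$. □

## 5 A counterexample for norms of revolution

**PROPOSITION 5.1** *Let $N$ be a norm on $\mathbb R^2$ which is even in each variable, satisfies $N(1,0)=N(0,1)=1$, and is not $(t^2+\rho^2)^{1/2}$. Then for some $k$ the space $\mathbb R\times\mathbb R^k$ with norm $N(t,|b|)$ has a subspace without property $T_r$.*

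PROOF. If $N=\max(|t|,|\rho|)$, we pass to the subspace $t=2b_1$, on which the norm is $\max\{|t|,(t^2/4+|b'|^2)^{1/2}\}$. This is another norm of the stated kind. So we may assume that $N$ is not the maximum norm.

*Step 1: slopes.* Every $(\alpha,\beta)\in\partial N(u,1)$ has $\beta\ge0$. We call $\alpha/\beta\in[-\infty,\infty]$ a *slope at $u$*. By convexity, slopes are nondecreasing in $u$, and they are nonnegative for $u>0$.

Call $u$ *regular* if $N$ is differentiable at $(u,1)$, and then denote the slope by $\sigma(u)$. All but countably many $u$ are regular, $\sigma$ is odd, and the slopes at $u'$ tend to $\sigma(u)$ as $u'\to u$. Put $u_\infty=\inf\{u>0:N(u,1)=u\}\in[1,\infty]$. Infinite slopes occur only when $|u|\ge u_\infty$.

We choose regular points $u_+$ and $u_-$ with

$$0<\sigma(u_+)<\infty,\qquad u_+-u_-<u_\infty,$$

as follows.

(a) If $\sigma(u)>0$ for all regular $u>0$, take $u_+\in(0,1/2)$ and $u_-=-u_+$.

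(b) Otherwise $N(\cdot,1)$ is constant near zero. Take $u_-=0$. A suitable $u_+$ exists because $N$ is not the maximum norm.

The quotient $\sigma(u)/u$ is not constant on the regular $u>0$. Indeed, $\sigma(u)=cu$ would give $(\log N(u,1))'=cu/(1+cu^2)$ almost everywhere, and hence $N(u,1)^2=1+u^2$. So there are regular $u_1,u_2>0$, as close in ratio as we wish, at which the quotient differs. Writing $R_k=1/u_k$, we can arrange that

$$R_1\sigma(u_1)<B<(1-r\delta)R_2\sigma(u_2),\qquad |R_2^2-R_1^2|\le R_1^2/(2r) \tag{4}$$

for some $B>0$ and $0<\delta<1/r$. The value $\sigma(u_2)=\infty$ is allowed.

*Step 2: prescribed distances.* With $\chi_i$ from Lemma 3.3, put $\rho_i(z)=R_1+(R_2-R_1)\chi_i(z)$. In $\mathbb R^{I_0}\times\mathbb R$ define $p_i=(R_1e_i/2,0)$ and $\zeta=(\zeta',\zeta'')$, where

$$\zeta'_i=(R_1^2-\rho_i^2)/R_1,\qquad \zeta''=(3R_1^2/4-|\zeta'|^2)^{1/2}.$$

By (4) we have $|\zeta'|\le R_1/2$, so $\zeta$ is well defined. A direct computation gives $|\zeta(z)-p_i|=\rho_i(z)$. Apply Lemma 3.2 to these data with precision $\varepsilon$, obtaining pairs $(\ell_\alpha,u_\alpha)$.

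*Step 3: the demand points.* Let $K$ be even, and put $\gamma=B/(r\sigma(u_+))$. Each index $g\in G$ will carry a functional $\ell_g$, a vector $\hat u_g$ and a number $s_g\in\{u_+,u_-\}$. There are two kinds of indices.

- For each $\alpha$ there are $K$ indices with $\ell_g=\ell_\alpha/K$ and $\hat u_g=u_\alpha$. In case (a), half of them have $s_g=u_+$ and half have $s_g=u_-$. In case (b), all have $s_g=0$.
- For each $i\in I_0$ and each sign there are $K$ indices with $\ell_g=\pm\gamma e_i/K$, $\hat u_g=0$ and $s_g=u_+$.

Give $H=\mathbb R^{r-1}\times\mathbb R^G$ the Euclidean norm

$$|(y,\eta)|^2=\varepsilon^2\sum_cy_c^2+\sum_g\eta_g^2+\Big|\sum_g\eta_g\hat u_g\Big|^2,$$

and let $d_g=|(0,e_g)|\in\{1,\sqrt2\}$. The indices of the first kind contribute zero to the following sum, so (2) gives

$$\sum_gw^j_{\ell_g}(z)\,d_g\,\sigma(s_g)=B\qquad\text{for all }j\text{ and }z. \tag{5}$$

Fix affinely independent points $y^1,\dots,y^r\in\mathbb R^{r-1}$. For large $L$ put

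$$\kappa(x,\eta)=\sum_cx_c+\frac1L\sum_gd_g\eta_g,\qquad b(x,\eta)=\frac{(\sum_cx_cy^c,\ \eta)}{\kappa(x,\eta)}\in H .$$

The functional $\kappa$ is positive on the vectors of Section 3. Our demand points in $\mathbb R\times H$ are

$$(t_i,b_i)=(0,b(v_i))\quad(i\in I_0),\qquad (t_g,b_g)=(Ls_g,b(v_g))\quad(r-1\text{ copies},\ g\in G).$$

The dimension is $n=r+|G|$, and there are $(r-1)(n+1)+1$ points.

We have $b_g=(0,Le_g/d_g)$. Hence $|b_g|=L$, and $|b_g-b_{g'}|\ge L$ for $g\ne g'$. The points $b_i$ stay bounded as $L\to\infty$. By the choice of $u_\pm$, for large $L$ any two demand points $k,k'$ satisfy

$$t_k\ne t_{k'}\ \Longrightarrow\ |t_k-t_{k'}|<u_\infty|b_k-b_{k'}|. \tag{6}$$

Let $b(z)$ be the value of $b(x,\eta)$ at $\eta_g=M_{\ell_g}(z)$. As $L\to\infty$, uniformly in $z$,

$$|b(z)-b_i|^2\to\Big|\sum_\alpha M_{\ell_\alpha}(z)u_\alpha-p_i\Big|^2+O(\varepsilon^2)+O(1/K).$$

The last constant may depend on the $\ell_\alpha$. We choose $\varepsilon$ small, then $K$ large, and then $L$ large. In this way $|b(z)-b_i|$ is uniformly as close to $\rho_i(z)$ as needed, and $|b(z)-b_g|/L$ is as close to 1 as needed.

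*Step 4: a common efficient point determines a tuple.* Suppose that $(t,b)$ is weakly efficient for all groups of a partition, and put $D_k=|b-b_k|$. Consider a group in which all $D_k>0$. By (1) with $p=1$, there are weights $\mu_k$ and subgradients $(\alpha_k,\beta_k)\in\partial N(t-t_k,D_k)$ such that

$$\sum_k\mu_k\alpha_k=0,\qquad \sum_k\omega_k(b-b_k)=0,\qquad\text{where }\omega_k=\mu_k\beta_k/D_k . \tag{7}$$

Not all $\omega_k$ vanish. Otherwise both $(1,0)$ and $(-1,0)$ would occur among the subgradients. We would then have $t-t_k\ge u_\infty D_k$ and $t_{k'}-t\ge u_\infty D_{k'}$ for some $k,k'$, contrary to (6).

So $b$ lies in the convex hull of the $b_k$ of such a group. The same is trivially true for a group in which some $D_k=0$. Lemma 3.1 shows that $b=b(z)$ for some $z\in Z$. In particular all $D_k$ are positive, so (7) holds in every group.

Apply Lemma 3.1 again, now to the weights in (7). After rescaling $\mu$ in each group, the weights in group $j$ are

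$$\omega_i=\lambda_i^j\,\kappa(v_i),\qquad \omega_g=w^j_{\ell_g}(z)\,d_g/L,$$

where $\omega_g$ is the total over the copies of $g$. Note that $\kappa(v_i)\to1$ as $L\to\infty$.

*Step 5: the contradiction.* Suppose that $t\ge1$, and consider group $j^+$. Let $\sigma_k$ be any finite lower bound for the slopes at $(1-t_k)/D_k$. By monotonicity $\alpha_k\ge\sigma_k\beta_k$, also when $\beta_k=0$. Hence (7) gives

$$0\ge\sum_k\omega_kD_k\sigma_k .$$

For an auxiliary point, $(1-t_g)/D_g\to-s_g$ as $L\to\infty$. By (5), the auxiliary terms can be made to add up to a number as close to $-B$ as we wish.

For a main point we may always take $\sigma_i\ge0$. If $\lambda_i^{j^+}\ge\delta$, then $D_i$ is close to $R_2$, so $D_i\sigma_i$ may be taken close to $R_2\sigma(u_2)$, or very large if this value is infinite. These points carry mass at least $1-r\delta$. By (4) the whole sum is positive, which is a contradiction.

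Suppose that $t\le1$, and consider group $j^-$, with upper bounds $\sigma_k$ instead. Every main point of this group has $D_i$ close to $R_1$, by Lemma 3.3(i). Thus $0\le\sum_k\omega_kD_k\sigma_k$, while this sum can be made close to $R_1\sigma(u_1)-B<0$. This is again a contradiction. □

## 6 A counterexample for a plane extended by a Euclidean space

**PROPOSITION 6.1** *Let $F$ be a two-dimensional normed space which is not Euclidean. Then for some $k$ the space $F\times\mathbb R^k$ with norm $(\|f\|^2+|b|^2)^{1/2}$ fails property $T_r$.*

Here the optimality conditions are linear in all but two coordinates. So the nonlinear terms can depend on the tuple only through two real numbers. The following lemma shows that two are enough. Let $D\subset\mathbb R^2$ be the closed unit disc.

**LEMMA 6.1** *There are continuous maps $\xi:P\to D$ and $\psi:D\to\mathbb R^{I_0}$ such that, for every $z\in Z$, the numbers $\langle\psi(\xi(z)),\lambda^j\rangle$, $j\in[r]$, are not all equal.*

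PROOF. Let $W$ be $\mathbb R^r$ modulo the constant vectors, and let $\mathcal W=(Z\times W)/S_r$. This is a vector bundle of rank $r-1$ over $P$. Each $v\in\mathbb R^{I_0}$ defines a section $s_v=(\langle v,\lambda^j\rangle)_j$, and these sections span every fiber.

Orient the cells of $P$ relative to $\mathcal W$, and let $[\sigma:\tau]$ be the resulting twisted incidence numbers. On a top cell $\sigma$ we have $s_v=\sum_cx_cy_c$, where $y_c=(v_{(c,\pi_c(j))})_j\in W$. The vectors $y_1,\dots,y_r$ can be prescribed freely. At a zero in the open cell, the derivative of $s_v$ has the rank of the square matrix $(y_2,\dots,y_r)$. We call the zero *regular* if this matrix is invertible.

For generic $v^0$, all zeros of $s_{v^0}$ are regular and lie in open top cells, at most one in each. Let $\epsilon_\sigma\in\{0,\pm1\}$ be their signs. The cochain $(\epsilon_\sigma)$ represents the twisted Euler class of $\mathcal W$, which vanishes by Özaydin's theorem. Hence, for any coefficients $m_\sigma\in\mathbb Q/\mathbb Z$,

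$$\sum_\sigma[\sigma:\tau]\,m_\sigma=0\ \text{ for all cells }\tau\text{ of codimension one}\quad\Longrightarrow\quad\sum_\sigma\epsilon_\sigma m_\sigma=0 . \tag{8}$$

*Step 1: three observations.*

(A) Two pairs $(x,v)$ giving regular zeros in $\sigma$ can be joined by a smooth path of zeros in the open cell, all regular except for finitely many of corank one. Indeed, such pairs are parametrized by $x$, the matrix $(y_2,\dots,y_r)$ and irrelevant additive constants, and the matrices of corank at least two have codimension four.

(B) For any top cells $\sigma\neq\sigma'$, some $s_v$ has a regular zero in both. On $\sigma'$ the vectors $y_c$ are replaced by $A_cy_c$, with permutation operators $A_c$. We may assume that $A_1$ is the identity and $A_2$ is not. The equations

$$\sum_cx_cy_c=0,\qquad\sum_cx'_cA_cy_c=0$$

determine $y_1,y_2$ as rational functions of $x,x',y_3,\dots,y_r$, where $x,x'$ are not normalized.

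Choose $w\in W$ which is not an eigenvector of $A_2$. Let $y_3,\dots,y_r$ be a basis, with sum $w$, of a hyperplane which contains $w$ but not $A_2w$. For $x=(1,\dots,1)$ and $x'=(1,t,0,\dots,0)$ we get $y_2=-w-tA_2w+O(t^2)$. So $\det(y_2,\dots,y_r)$ is a nonzero rational function. By symmetry, so is $\det(A_2y_2,\dots,A_ry_r)$. Generic parameters with $x,x'>0$ give (B).

(C) Let $\tau$ be a cell of codimension one, on which $x_c=0$. Choose $v^\tau$ so that the vectors $y_{c'}$, $c'\ne c$, positively span a hyperplane of $W$ which contains no permutation of $y_c$. Then $s_{v^\tau}$ has a zero in the open cell $\tau$. Choose $\dot v^\tau$ whose section is transversal to the hyperplane at this zero. For each top cell $\sigma\supset\tau$, the zero continues to a regular zero of $s_{v^\tau+t\dot v^\tau}$ in $\sigma$ for all small $t$ of one sign.

*Step 2: the map $\psi$.* Choose disjoint small discs $D_0$, $D_\sigma$ and $D_\tau$ inside $D$, one for each top cell $\sigma$ and each cell $\tau$ of codimension one. On $D_0$ put $\psi=v^0$. On $D_\sigma$ let $\psi$ be a constant whose section has a regular zero in $\sigma$. On $D_\tau$ put $\psi=v^\tau+t\dot v^\tau$, where $t$ is the first coordinate measured from the center.

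We shall consider the zero set

$$S=\{(z,f)\in P\times D:\ s_{\psi(f)}(z)=0\}.$$

Over $D_\tau$ it contains a *book*: a curve in $\tau\times D$, with one half-surface attached for each top cell $\sigma\supset\tau$. Each of these pages lies over one half of $D_\tau$.

For each $\sigma$ draw arcs, labelled $\sigma$, from $D_\sigma$ to the appropriate half of $D_\tau$ for every facet $\tau$ of $\sigma$. Draw one more to $D_0$ if $\epsilon_\sigma\ne0$. The arcs avoid the discs otherwise, and they meet each other only in finitely many simple crossings.

Near each crossing let $\psi$ be a constant whose section has regular zeros in the cells labelling the two arcs. This is possible by (B). Along the remaining pieces of the arcs define $\psi$ by (A), so that each arc lifts to a path in $S$.

Extend $\psi$ smoothly to $D$. At each of the finitely many points of corank one, choose the derivative of $\psi$ across the arc so that it supplies the missing direction. Then $(z,f)\mapsto s_{\psi(f)}(z)$ is transversal to zero along all lifted arcs. The lifted arcs, the books and the zeros over the center $f_0$ of $D_0$ therefore persist under $C^1$-small changes of $\psi$.

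Approximate $\psi$ by a polynomial map and add a small generic affine map. By parametric transversality we obtain two properties.

1. The map $(z,f)\mapsto s_{\psi(f)}(z)$ is transversal to zero on each open cell of $P$ times the interior of $D$.
2. The projection $S\to P$ is injective. Indeed, for $f\ne f'$ the conditions $(z,f),(z,f')\in S$ are $2(r-1)$ independent equations in at most $r+3$ variables, and $r\ge6$.

The set $S$ is compact and semialgebraic. We triangulate it compatibly with the cells of $P$ and with $\partial S=S\cap(P\times\partial D)$.

*Step 3: a cohomology class vanishes.* Let $\operatorname{pr}:(S,\partial S)\to(D,\partial D)$ be the projection. Let $u\in H^2(S,\partial S;\mathbb Z)$ be the pullback of the generator of $H^2(D,\partial D;\mathbb Z)$.

Consider a relative 2-cycle of $S$ with coefficients in $\mathbb Q/\mathbb Z$. Over the interior of $D$, the part of $S$ in an open top cell is an oriented surface, on which the cycle has a locally constant multiplicity. Let $m_\sigma$ be this multiplicity on the component which contains the lifted arcs labelled $\sigma$.

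At the book of $\tau$, the cycle condition reads $\sum_\sigma[\sigma:\tau]m_\sigma=0$. The value of $u$ on the cycle is its degree over $f_0$, namely $\sum_\sigma\epsilon_\sigma m_\sigma$. This is zero by (8). Since $H_2(S,\partial S;\mathbb Q/\mathbb Z)=\operatorname{Hom}(H^2(S,\partial S;\mathbb Z),\mathbb Q/\mathbb Z)$ separates cohomology classes, we conclude that $u=0$.

*Step 4: the map $\xi$.* Maps to the circle are classified by $H^1(\,\cdot\,;\mathbb Z)$. So $u=0$ implies that $\operatorname{pr}|_{\partial S}$ extends to a continuous map $\nu:S\to\partial D$. For small $\varepsilon>0$, the map $\operatorname{pr}-\varepsilon\nu$ takes values in $D$ and differs from $\operatorname{pr}$ everywhere.

By property 2 we may regard it as a map on a closed subset of $P$. Extend it to $\xi:P\to D$ by Tietze's theorem. Then $(z,\xi(z))$ never belongs to $S$. □

We also need to know that every non-Euclidean plane is nonlinear enough to produce $\psi$. Identify $F$ with $\mathbb R^2$, in any linear coordinates, and put $q=\|\cdot\|^2/2$.

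**LEMMA 6.2** *If $F$ is not Euclidean, the functions $\partial_2(q*\nu)$, with $\nu\in C_c^\infty(\mathbb R^2)$ and $\int\nu=0$, are dense in $C(D)$.*

PROOF. Suppose that a nonzero signed measure on $D$ annihilates these functions. Taking $\nu=\partial_1\nu'$ and passing to Fourier transforms, we see that a nonzero entire function annihilates $\hat q$. The support of $\hat q$ is a cone, since $q$ is homogeneous. It therefore lies in the zero set of a nonzero homogeneous polynomial, and so in finitely many lines.

The Laplacian $\Delta q$ is a positive measure, even and homogeneous of degree zero. Thus it is given by a positive measure $m$ in the angular variable $\theta\in\mathbb R/\pi\mathbb Z$. The nonconstant Fourier coefficients of $\log|\cos\theta|$ are $\pm1/(2|k|)$. Hence $m=c+T*\log|\cos|$ for a constant $c$ and a distribution $T$ with $\langle T,1\rangle=0$. With $n_\theta=(\cos\theta,\sin\theta)$, this means that

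$$\Delta q(f)=c+\big\langle T_\theta,\ \log|\langle f,n_\theta\rangle|\big\rangle .$$

Away from the origin, the Fourier transform of $\log|\langle\cdot,n_\theta\rangle|$ is a fixed nonzero multiple of the measure $dt/|t|$ on the line $\mathbb Rn_\theta$. Consequently $T$ is supported on finitely many angles $\theta_l$.

Near $s=\theta-\theta_l-\pi/2=0$ we then have $m=\sum_kc_{lk}(d/ds)^k\log|s|$ plus a smooth function, where $c_{lk}$ are the coefficients of $T$ at $\theta_l$. Since $m$ is a finite measure, $c_{lk}=0$ for $k\ge1$. Since it is positive, $c_{l0}\le0$. But $\sum_lc_{l0}=\langle T,1\rangle=0$, so $T=0$.

Thus $\Delta q$ is constant. Then $q$ is smooth and homogeneous of degree two, hence quadratic, which is a contradiction. □

PROOF OF PROPOSITION 6.1. Choose a point $f^*\ne0$ at which $q$ is differentiable. Choose coordinates on $F$ in which $\nabla q(f^*)=(1,0)$.

*Step 1: the target functions.* Call a convex function *attainable with mass $m$* if, up to additive constants, it is a locally uniform limit of finite sums $\sum_st_sq(\cdot-f_s)$ with $t_s>0$ and $\sum_st_s\to m$.

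The convolution of $q$ with a positive continuous probability density of finite second moment is strictly convex and attainable with mass 1. Every linear function is attainable with mass 0. Indeed, $tq(\cdot+f/t)-tq(f/t)\to\langle\nabla q(f),\cdot\rangle$ as $t\downarrow0$ at each point $f$ of differentiability, and these gradients positively span the dual plane.

Take $\xi$ and $\psi$ from Lemma 6.1. By Lemma 6.2 and compactness, there are smooth functions $\phi_i=q*\nu_i$ with $\nu_i\in C_c^\infty$ and $\int\nu_i=0$, and a number $\delta>0$, such that

$$|f-\xi(z)|\le\delta\ \Longrightarrow\ \sum_i\lambda_i^j\,\partial_2\phi_i(f)\text{ is not independent of }j. \tag{9}$$

Let $Q$ be the convolution of $q$ with the standard Gaussian density. For small $\varepsilon>0$, the functions $Q$ and $Q+\varepsilon\phi_i$ are smooth, strictly convex and attainable with mass 1.

Form a finite list of pairs $(\ell_\alpha,Q_\alpha)$ as follows. For every $i\in I_0$ include $(e_i,Q)$ and $(-e_i,Q+\varepsilon\phi_i)$. Include also the pairs $(\ell_\alpha,\langle u_\alpha,\cdot\rangle)$ which Lemma 3.2 gives for $p_i=0$ and $\zeta(z)=-r\nabla Q(\xi(z))$. If $m_\alpha$ is the mass of $Q_\alpha$, then $\sum_\alpha m_\alpha\ell_\alpha=0$. By (2),

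$$G_j^z:=\sum_\alpha w^j_{\ell_\alpha}(z)\,Q_\alpha=rQ+\langle B(z),\cdot\rangle+\varepsilon\sum_i\lambda_i^j\phi_i, \tag{10}$$

where $B(z)$ is independent of $j$ and uniformly close to $\zeta(z)$.

Each $G_j^z$ is smooth and strictly convex. The function $rQ+\langle\zeta(z),\cdot\rangle$ is minimized at $\xi(z)$. So for small $\varepsilon$ and a good enough approximation, every $G_j^z$ has its minimizer within $\delta$ of $\xi(z)$. By (9) and (10), there is no pair $(z,f)$ such that

$$f\text{ minimizes some }G^z_{j_0}\quad\text{and}\quad\partial_2G_j^z(f)=0\text{ for all }j. \tag{11}$$

*Step 2: the demand points.* Approximate each $Q_\alpha$ by a sum $\sum_st_sq(\cdot-f_s)$. For every term introduce an index $g$ with $\ell_g=t_s\ell_\alpha$ and $f_g=f_s$. Add one more index, with $f_g=0$, whose functional makes $\sum_g\ell_g=0$. This functional tends to zero as the approximations improve.

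For $\varepsilon'>0$ put $\kappa(x,\eta)=\varepsilon'\sum x_c+\sum\eta_g$. Then $\kappa(v_i)=\varepsilon'$ and $\kappa(v_g)=1$. Give the affine hyperplane $H=\{\kappa=1\}$ any Euclidean structure.

In $F\times H$ take the points $(0,v_i/\varepsilon')$ for $i\in I_0$, and $r-1$ copies of $(f_g,v_g)$ for each $g\in G$. Add $r-1$ copies of a far point $(-Lf^*,b^*)$, with $b^*\in H$ fixed. The dimension is $n=r+|G|+1$, and there are $(r-1)(n+1)+1$ points.

*Step 3: two limits.* Suppose that all these spaces have property $T_r$. First let $L\to\infty$, along a subsequence on which the partition is constant. Some group $j_0$ contains no far point, so the common weakly efficient points are bounded. We may assume that they converge to some $(f,b)$.

Use (1) with $p=2$. Divided by $L$, the subgradients of half the squared distance to the far point tend to $((1,0),0)$. Divide these subgradients by $L$, multiply their weights by $L$, and normalize the weights of each group to have sum one.

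In the limit, each group has weights $\mu_k\ge0$ on its other points $(f_k,b_k)$ such that $\sum\mu_k(b-b_k)=0$. Moreover, $\sum\mu_kq(\cdot-f_k)$ has a subgradient at $f$ which is a multiple of $(1,0)$, and which is zero for $j_0$. The $\mu_k$ cannot all vanish, since $(1,0)\ne0$.

By Lemma 3.1 there is $z\in Z$ such that, in group $j$, the function $\sum\mu_kq(\cdot-f_k)$ is a positive multiple of

$$\tilde G_j=\varepsilon'q+\sum_gw^j_{\ell_g}(z)\,q(\cdot-f_g).$$

Thus $f$ minimizes $\tilde G_{j_0}$, and every $\tilde G_j$ has a subgradient at $f$ with second component zero.

Now let $\varepsilon'\to0$ and let the approximations of the $Q_\alpha$ converge. Along a subsequence, $j_0$ is constant and $z$ converges. Up to constants, $\tilde G_j$ converges locally uniformly to $G_j^z$. By convexity, $f$ converges to the unique minimizer of $G^z_{j_0}$. The subgradients converge to the gradients of the $G_j^z$ at that point [18, Theorem 24.5]. We obtain (11), which is impossible. □

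This completes the proof of Theorem 2.2.

## 7 Conclusions

The Helly-type reduction of [4] holds for all finite families of convex functions. Tverberg's theorem is different. When $r$ is not a prime power, it holds throughout an infinite-dimensional normed space only if the efficient sets are true convex hulls. The phenomenon cannot be seen with convex dominating sets: each of them contains the demand points of its group, so Tverberg's theorem always applies to them.

The results have some limitations. For a general norm the counterexample lies in a suitable subspace, to which the facility is restricted. The whole space is treated only for $\ell_p^n$ with $1<p<\infty$, and we have not decided the question for $\ell_1^n$ and $\ell_\infty^n$ themselves.

Our approximation arguments give no explicit bound on the dimension. Some condition on the dimension is necessary, however. In a smooth and strictly convex plane $E_J$ is the convex hull, so by Lemma 2.1 every normed plane has property $T_r$ for all $r$. It remains to find the smallest dimension in which a given norm, such as the $\ell_p$ norm, fails.
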